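\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\newcommand{\fml}[1]{\mathcal{#1}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\wid}{\mathrm{wd}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Sp}{\mathsf{Sp}}
\newcommand{\Me}{\mathsf{Me}}
\newcommand{\pw}{\mathrm{pw}}
\newcommand{\tot}{\mathrm{tot}}
\newcommand{\RCP}{\ensuremath{\mathrm{R(CP^{*})}}}
\newcommand{\MSUpw}{\ensuremath{\mathrm{MSU3}_{\pw}}}
\newcommand{\MSUtot}{\ensuremath{\mathrm{MSU3}_{\tot}}}

\title{On Reaching Frege with One Cardinality Constraint:\\
MSU3 on the Multiple Dual-Rail Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The dual-rail encoding turns SAT into Horn MaxSAT, and it lets core-guided
algorithms refute some formulas that are hard for resolution. It has been unclear
how far beyond resolution these algorithms reach. This paper settles the question
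for the MSU3 algorithm, when its SAT calls are answered by resolution and its
unweighted soft clauses may be repeated and ordered freely (the multiple dual-rail
encoding). If the cardinality constraint is encoded with the pairwise sorting
network, MSU3 is polynomially equivalent to Frege. If it is encoded with a
totalizer, MSU3 is polynomially equivalent to resolution over linear inequalities
with unary coefficients.
The Frege proof is carried entirely by the list of soft clauses. Given that list,
for formulas of bounded width, and provided each soft clause keeps its position in
the network, every SAT call has a refutation of constant width, whichever cores are
returned. MSU3 with a randomized CDCL solver then needs only expected polynomial
time. For the original dual-rail encoding, which does not repeat soft clauses, both
simulations hold after padding the formula with copies of its variables.
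\end{abstract}

\section{Introduction}\label{sec:intro}

Conflict-driven clause learning (CDCL) has the same proof-theoretic strength as
resolution~\cite{PD11}, and so it inherits every resolution lower bound. Ignatiev,
Morgado and Marques-Silva~\cite{IMM17} proposed a way around this that leaves the
SAT solver untouched. The formula is translated, by a dual-rail encoding, into an
instance of Horn MaxSAT, and the instance is given to a MaxSAT algorithm. They
showed that the core-guided algorithm MSU3~\cite{MP07} can then refute the
pigeonhole formulas in polynomial time. Later work added a few more families of
counting principles~\cite{BBIMM21}. These examples leave open what the approach
can prove in general. One might expect a modest answer, since MSU3 adds only one
cardinality constraint to each SAT call and never nests such constraints.

This paper gives an exact answer for the \emph{multiple} dual-rail encoding of
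Bonet et al.~\cite{BBIMM18}, in which soft clauses are unweighted but may be
repeated. The answer depends on how the cardinality constraint is translated into
clauses.
\begin{itemize}
\item With the pairwise sorting network~\cite{Par92,CZ10}, MSU3 is polynomially
equivalent to \emph{Frege} (Theorem~\ref{thm:frege}).
\item With totalizers~\cite{BB03}, MSU3 is polynomially equivalent to \RCP, that is,
resolution over linear inequalities with unary coefficients~\cite{Kra98}
(Theorem~\ref{thm:rcp}).
\end{itemize}
In particular the first system simulates cutting planes, and a superpolynomial lower
bound for it would be a lower bound for Frege. Both simulations carry over to the
original encoding of~\cite{IMM17} once the formula is padded with copies of its
variables. The padding depends only on a size bound, and not on the proof.

The simulations need no clever choice of cores. The proof being simulated only
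determines the list of soft clauses. Suppose that the formula has bounded width and
that each soft clause keeps a fixed input of the network. Then, on the list obtained
from a Frege refutation, every SAT call of every execution has a refutation of
constant width, which randomized CDCL finds in expected polynomial time. The whole
search problem for Frege is thus moved into a choice that solvers already make: the
order of the arguments of a cardinality constraint. No efficient way of finding the
list is claimed, and under a standard cryptographic assumption there is none.

Two observations drive the results. First, usual encodings of cardinality
constraints contain implications in one direction only, so their auxiliary variables
are not definitions. The dual-rail bound, however, has no slack. If the soft clauses
are listed in mirror order, resolution recovers all the missing implications in
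constant width. Second, the first half of the pairwise network contains a complete
alternating AND/OR tree over its inputs. Ordering the inputs programs this tree to
compute any formula of logarithmic depth.

Section~\ref{sec:prelim} fixes the proof systems and reviews earlier work.
Section~\ref{sec:mirror} reduces an execution of MSU3 to a single SAT call and
recovers the missing implications. Sections~\ref{sec:frege} and~\ref{sec:rcp} prove
the two equivalences. Section~\ref{sec:solvers} derives the consequences for solvers,
and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\fml F$ is a CNF formula over $x_1,\dots,x_N$ without the empty clause,
and $\wid(\fml F)$ is the number of literals in its longest clause. Size is the
number of symbols. One proof system \emph{p-simulates} another if refutations in the
second can be translated in polynomial time into refutations of the same formula in
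the first. Two systems are \emph{p-equivalent} if each p-simulates the other.

\subsection{Propositional Proof Systems}

\paragraph{Resolution.}
Weakening is allowed, since it can be removed without increasing size or width. A
derivation is \emph{narrow} if its clauses have $O(1)$ literals and it can be
constructed in polynomial time. To derive an equivalence between $O(1)$ literals is
to derive the clauses that express it. By the completeness of resolution, if a clause
follows from some other clauses, and all of them together mention $O(1)$ variables,
then it has a narrow derivation from them. This fact is used without further mention.

\paragraph{Frege.}
Fix a Frege system over $\neg,\wedge,\vee$, that is, a finite, sound and
implicationally complete set of schematic rules. All Frege systems are
p-equivalent~\cite{CR79,Rec76}. Let $\widehat{\fml F}$ be $\fml F$ written with
balanced binary conjunctions and disjunctions. A Frege refutation of $\fml F$ is a
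proof of $\neg\widehat{\fml F}$. Two known facts are needed.
\begin{description}
\item[Balancing \textnormal{(\cite{Rec76}; see \cite[Sect.~4.4]{Kra95}).}]
A Frege refutation of size $S$ can be turned in polynomial time into one in which
every formula has depth $O(\log S)$.
\item[Counting \textnormal{\cite{Bus87}.}]
There are polynomial-size formulas $\Th_i(A)$, stating that at least $i$ formulas of
the sequence $A$ are true, with polynomial-time constructible Frege proofs of their
base cases and of
$\Th_i(A,\psi)\leftrightarrow\Th_i(A)\vee(\Th_{i-1}(A)\wedge\psi)$.
\end{description}
Write $\#A$ for the number of true formulas in $A$. A statement about a bounded number
of such counts is a disjunction over polynomially many tuples of values. By induction
on prefixes, Frege proves in polynomial size that counts are additive and do not
depend on the order of the sequence.

\paragraph{Resolution over linear inequalities~\cite{Kra98}.}
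A line of \RCP\ is a set of inequalities $f\ge b$, read as a disjunction. Here $f$ is
an integer linear form in $x_1,\dots,x_N$, $b$ is an integer, and all numbers are
written in unary. A clause of $\fml F$ is the line that has $x_i\ge1$ for each literal
$x_i$ and $-x_i\ge0$ for each literal $\neg x_i$. The axioms are $x_i\ge0$,
$-x_i\ge-1$ and the \emph{splits} $\{f\ge b,\ -f\ge1-b\}$. The rules are weakening and
\[
\frac{\Gamma,\,f\ge b\qquad\Delta,\,g\ge b'}{\Gamma,\,\Delta,\,f+g\ge b+b'}\qquad
\frac{\Gamma,\,f\ge b}{\Gamma,\,cf\ge cb}\qquad
\frac{\Gamma,\,cf\ge b}{\Gamma,\,f\ge\lceil b/c\rceil}\qquad
\frac{\Gamma,\,0\ge c}{\Gamma}
\]
for integers $c>0$. A refutation derives the empty line.

\subsection{Propositional Encodings of Cardinality Constraints}\label{ssec:enc}

Both encodings below express $r_0+\dots+r_{m-1}\le k$. As is common, they contain only
the implications from inputs to outputs~\cite{ANOR11}. All outputs beyond the bound
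are set to false.

\paragraph{The pairwise network~\cite{Par92,CZ10}.}
Let $m=2^h$, and number the lines $0,\dots,m-1$. A comparator $(t,t')$, with $t<t'$,
reads the variables $a,b$ on these lines. It puts a new variable $c$, meant as
$a\vee b$, on line $t$, and a new variable $e$, meant as $a\wedge b$, on line $t'$. Its
clauses are
\[
(\neg a\vee c),\qquad(\neg b\vee c),\qquad(\neg a\vee\neg b\vee e).
\]
The network consists of the \emph{splitting layers} $\Sp_0,\dots,\Sp_{h-1}$, followed by
the \emph{merging rounds} $\Me_{h-1},\dots,\Me_0$.
\begin{itemize}
\item $\Sp_j$ has the comparators $(t,t+2^j)$ for which bit $j$ of $t$ is $0$.
\item $\Me_j$ has one layer for each $i=h-1-j,\dots,2,1$, in this order. The layer has
the comparators $(t,t+(2^i-1)2^j)$ for which bit $j$ of $t$ is $1$ and both lines exist.
In particular, $\Me_{h-1}$ is empty.
\end{itemize}
The network sorts its inputs into non-increasing order~\cite{Par92}. Let $y^\lambda_t$
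be the variable on line $t$ after $\lambda$ layers, so that $y^0_t=r_t$, and let $y_t$ be
the final one. The bound is imposed by the units $(\neg y_t)$ for all $t\ge k$.

Two properties follow from the definition. The network is \emph{recursive}: on each
residue class of lines modulo $2^j$, the part from $\Sp_j$ to $\Me_j$ is the pairwise
network on $m/2^j$ lines. It is also \emph{symmetric}: with $t^*=m-1-t$, a layer that
contains $(t,t')$ also contains $(t'^*,t^*)$. Indeed, $t$ and $t'$ differ in bit $j$, and
$*$ flips all bits.

\paragraph{Totalizers~\cite{BB03}.}
Take a binary tree whose leaves are the inputs. A node $v$ with $|v|$ leaves has
variables $v_1,\dots,v_{|v|}$, where $v_i$ is meant as ``at least $i$ leaves of $v$ are
true''. At a leaf, $v_1$ is the input. By convention $v_i$ is true for $i\le0$ and false
for $i>|v|$. If $v$ has children $u$ and $w$, its clauses are
$(\neg u_\alpha\vee\neg w_\beta\vee v_{\alpha+\beta})$ for $0\le\alpha\le|u|$,
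$0\le\beta\le|w|$ and $\alpha+\beta\ge1$. At the root $\rho$, the bound is imposed by the
units $(\neg\rho_i)$ for all $i>k$.

\subsection{Dual-Rail MaxSAT \& MSU3}

\paragraph{The encoding~\cite{IMM17,BBIMM18}.}
Each $x_i$ is replaced by two variables $p_i$ and $n_i$. Put $s(x_i)=n_i$ and
$s(\neg x_i)=p_i$, so that $s(\ell)$ says that the literal $\ell$ is false. The set
$\fml H$ of hard clauses contains $(\neg p_i\vee\neg n_i)$ for every $i$, and
$\bigvee_{\ell\in C}\neg s(\ell)$ for every clause $C$ of $\fml F$.

The soft clauses are given by a \emph{list} $\sigma=(\ell_0,\dots,\ell_{L-1})$ of literals,
in which $x_i$ and $\neg x_i$ occur equally often, and at least once. Position $t$ stands for
the soft clause $(s(\ell_t))$, of weight $1$. Put $W=L/2$. This is the \emph{multiple}
dual-rail encoding. The \emph{original} encoding is the case in which each literal occurs
once. Every model of $\fml H$ falsifies at least $W$ soft clauses, with equality exactly
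when $p_i\ne n_i$ for all $i$. Hence $\fml F$ is unsatisfiable if and only if every model of
$\fml H$ falsifies more than $W$ of them.

\paragraph{The algorithm~\cite{MP07}.}
MSU3 maintains a set of relaxed positions, starting from $R_0=\emptyset$. Its call number
$k$ gives the SAT solver the formula
\[
\Gamma_k\;=\;\fml H\;\wedge\bigwedge_{t\in R_k}(s(\ell_t)\vee r_t)\;\wedge\;
\mathrm{CNF}\Big(\sum_{t\in R_k}r_t\le k\Big)
\]
together with the soft clauses outside $R_k$. The inputs of the encoder are the variables
$r_t$ with $t\in R_k$, each once and in any order, and possibly some \emph{dummy} inputs,
which are set to false by hard unit clauses. A \emph{core} is a possibly empty set $K_k$ of
positions outside $R_k$ whose soft clauses are inconsistent with $\Gamma_k$. The algorithm
continues with $R_{k+1}=R_k\cup K_k$.

\begin{definition}
An \emph{MSU3 refutation} of $\fml F$ consists of a list $\sigma$ and, for each
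$k=0,\dots,W$, the formula $\Gamma_k$, a core $K_k$, and a resolution refutation of
$\Gamma_k\wedge\bigwedge_{t\in K_k}s(\ell_t)$. The proof system is called \MSUpw\ if the
encoder is the pairwise network, and \MSUtot\ if it is a totalizer, on any tree.
\end{definition}

By induction on $k$, every model of $\fml H$ falsifies at least $k$ soft clauses in $R_k$.
The case $k=W+1$ shows that both systems are sound.

\subsection{Related Work}

Bonet et al.~\cite{BBIMM18,BBIMM21} introduced the multiple and weighted dual-rail
encodings, and treated dual-rail MaxSAT as a family of proof systems. They gave short
core-guided refutations of the doubled pigeonhole and mutilated chessboard principles. They
also showed that constant-depth Frege with the pigeonhole principle simulates dual-rail
\emph{MaxSAT resolution}, which therefore needs exponential size on the parity principle.
Core-guided algorithms have been analyzed through their cores~\cite{NB22,AAT26}, through
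linear programming~\cite{Kat23}, and through a calculus of comparators~\cite{BLL26}. We know
of no earlier equivalence between MSU3 and a classical proof system stronger than resolution.
See~\cite{HS26} for the place of \RCP\ among other systems.

Reeves et al.~\cite{RFHMH25} found experimentally that the order of the literals in a
cardinality constraint can matter more than the type of encoding, because the order decides
what the auxiliary variables mean. The results below determine how much it can matter in the
dual-rail setting.

Some ingredients of the proofs are standard. Resolution can follow a Frege proof once it has a
defined variable for each subformula, an idea that goes back to Tseitin~\cite{Tse68} (see
also~\cite{Kra95}). It is folklore that the alternating AND/OR tree is universal for shallow
formulas. Simulations that allow the input formula to be padded are effective simulations in
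the sense of Pitassi and Santhanam~\cite{PS10}.

\section{Reducing MSU3 to One Mirrored Constraint}\label{sec:mirror}

Let $L$ be a power of two, and define
\[
\Phi(\fml F,\sigma)\;=\;\fml H\;\wedge\bigwedge_{t<L}(s(\ell_t)\vee r_t)\;\wedge\;
\mathrm{CNF}(r_0+\dots+r_{L-1}\le W),
\]
with the inputs in the order shown. Write $\Phi_\pw$ when the encoder is the pairwise network,
and $\Phi_\tot$ when it is the totalizer on the complete binary tree. MSU3 is said to run
\emph{in place} if every call uses this network or tree, with $r_t$ as input $t$ when
$t\in R_k$, and with a dummy as input $t$ otherwise.

\begin{lemma}\label{lm:calls}
Suppose that $\Phi(\fml F,\sigma)$ has a resolution refutation $\pi$.
\begin{enumerate}
\item An MSU3 refutation of $\fml F$ can be computed from $\sigma$ and $\pi$ in polynomial
time. It needs dummies only to round the number of inputs up to a power of two.
\item If MSU3 runs in place then, whichever cores are returned, each of the calls
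$0,\dots,W$ has a refutation whose size and width are at most those of $\pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), divide the positions into $W$ pairs of complementary literals, and take these pairs
as $K_0,\dots,K_{W-1}$. Each is refuted in two steps with a clause $(\neg p_i\vee\neg n_i)$.
Then $\Gamma_W=\Phi(\fml F,\sigma)$, and $\pi$ shows that $K_W=\emptyset$ is a core.

For (2), name the dummy at input $t$ also $r_t$. For $t\notin R_k$, the soft clause
$(s(\ell_t))$ subsumes $(s(\ell_t)\vee r_t)$. Since $k\le W$, every other clause of
$\Phi(\fml F,\sigma)$ belongs to $\Gamma_k$. \qed
\end{proof}

A list is \emph{mirrored} if $L$ is a power of two and $\ell_{t^*}=\neg\ell_t$ for all $t$,
where $t^*=L-1-t$. Any word $\tau$ of literals that mentions every variable, and whose length
is a power of two, is the first half of a unique mirrored list. For a mirrored list, the
clauses $(s(\ell_t)\vee r_t)$, $(s(\neg\ell_t)\vee r_{t^*})$ and $(\neg p_i\vee\neg n_i)$ give
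\begin{equation}\label{eq:total}
(r_t\vee r_{t^*}).
\end{equation}
The next two lemmas push this clause forward through the encoding, and then pull the opposite
clause back from the bound.

\begin{lemma}\label{lm:pw}
Let $\sigma$ be mirrored. From $\Phi_\pw(\fml F,\sigma)$ there are narrow derivations of
$r_{t^*}\leftrightarrow\neg r_t$ for all $t$, and of $c\leftrightarrow a\vee b$ and
$e\leftrightarrow a\wedge b$ for every comparator with inputs $a,b$ and outputs $c,e$.
\end{lemma}
\begin{proof}
If $a=y^\lambda_t$, write $a^*=y^\lambda_{t^*}$. Consider a comparator $(t,t')$. By symmetry
its layer also contains $(t'^*,t^*)$, which may be the same comparator. This one has inputs
$a^*,b^*$, and it puts the disjunction on line $t'^*$. Its clauses therefore say
\[
a^*\to e^*,\qquad b^*\to e^*,\qquad a^*\wedge b^*\to c^*.
\]
If a layer leaves line $t$ alone, it also leaves line $t^*$ alone, and nothing has to be shown
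for these lines.

First derive $(y^\lambda_t\vee y^\lambda_{t^*})$ for all $t$ and increasing $\lambda$. The base
case is~\eqref{eq:total}. Suppose that $(a\vee a^*)$ and $(b\vee b^*)$ are available. If $c$ is
false, so are $a$ and $b$. Then $a^*$ and $b^*$ are true, and so is $c^*$. This gives
$(c\vee c^*)$, and $(e^*\vee e)$ is symmetric.

Next derive $(\neg y^\lambda_t\vee\neg y^\lambda_{t^*})$ for all $t$ and decreasing $\lambda$.
After the last layer this follows from a unit clause, because $t\ge W$ or $t^*\ge W$. Suppose
that $(\neg c\vee\neg c^*)$ and $(\neg e\vee\neg e^*)$ are available, and that $a$ and $a^*$ are
both true. Then $c$ and $e^*$ are true. If $b$ is true then so is $e$, and if $b^*$ is true
then so is $c^*$. Both cases are contradictory, and $(b\vee b^*)$ is available. This gives
$(\neg a\vee\neg a^*)$, and the argument for $b$ is the same.

Now every variable is equivalent to the negation of its mirror image. The clauses of the
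mirror comparator thus become $\neg a\to\neg e$, $\neg b\to\neg e$ and
$\neg a\wedge\neg b\to\neg c$, which are the missing implications. Each step involves at most
eight variables. \qed
\end{proof}

For a node $v$ of a totalizer and $0\le\alpha\le|v|$, let $\#v=\alpha$ abbreviate
$v_\alpha\wedge\neg v_{\alpha+1}$. Resolution can \emph{split on $\#v$}: the clauses
$(D\vee\neg v_\alpha\vee v_{\alpha+1})$ for $0\le\alpha<\gamma$ resolve in a chain to
$(D\vee v_\gamma)$. For $\gamma=|v|+1$ this is $D$. A split adds at most two literals to the
width.

\begin{lemma}\label{lm:tot}
Let $\sigma$ be mirrored. From $\Phi_\tot(\fml F,\sigma)$ there are narrow derivations of
$r_{t^*}\leftrightarrow\neg r_t$ for all $t$, and of the following for every node $v$ other
than the root:
\begin{enumerate}
\item $v_i\to v_{i'}$ for $i'\le i$;
\item $(\#u=\alpha)\wedge(\#w=\beta)\to(\#v=\alpha+\beta)$, if $v$ has children $u$ and $w$.
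\end{enumerate}
\end{lemma}
\begin{proof}
Let $v^*$ be the mirror image of $v$ in the tree. For $i,j\ge1$ we derive
\begin{align}
&(v_i\vee v^*_j)&&\text{if }i+j\le|v|+1,\label{eq:T}\\
&(\neg v_i\vee\neg v^*_j)&&\text{if }i+j=|v|+1.\label{eq:C}
\end{align}

The clauses~\eqref{eq:T} are derived upwards. At a leaf they are~\eqref{eq:total}. Let $v$ have
children $u,w$, and assume $\neg v_i$. Then $\neg u_i$, so we may split on $\#u=\alpha$ with
$\alpha<i$. In each case $\neg w_{i-\alpha}$ holds, so we may split on $\#w=\beta$ with
$\alpha+\beta<i$. By~\eqref{eq:T} for the children, $u^*_{\alpha'}$ holds for every
$\alpha'\le|u|-\alpha$, and $w^*_{\beta'}$ holds for every $\beta'\le|w|-\beta$. Since
$j\le|v|+1-i\le|v|-\alpha-\beta$, we can choose such $\alpha',\beta'\ge0$ with sum $j$. A clause
of $v^*$ then gives $v^*_j$.

The clauses~\eqref{eq:C} are derived downwards. The children of the root are mirror images of
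each other, with $W$ leaves each, so for them \eqref{eq:C} follows from $(\neg\rho_{W+1})$.
Suppose that \eqref{eq:C} is available for $v$, with children $u,w$. Assume $u_i\wedge u^*_j$
with $i+j=|u|+1$, and split on $\#w=\beta$. By~\eqref{eq:T}, $w^*_{|w|-\beta}$ holds. Hence
$v_{i+\beta}$ and $v^*_{j+|w|-\beta}$ hold, contradicting~\eqref{eq:C} for $v$.

At a leaf, \eqref{eq:T} and~\eqref{eq:C} say $r_{t^*}\leftrightarrow\neg r_t$. For (1), $v_i$
gives $\neg v^*_{|v|+1-i}$ by~\eqref{eq:C}, and this gives $v_{i'}$ by~\eqref{eq:T}. For (2),
$v_{\alpha+\beta}$ follows from a clause of $v$. By~\eqref{eq:T} we have $u^*_{|u|-\alpha}$ and
$w^*_{|w|-\beta}$, hence $v^*_{|v|-\alpha-\beta}$, and so $\neg v_{\alpha+\beta+1}$
by~\eqref{eq:C}. \qed
\end{proof}

\begin{lemma}\label{lm:inputs}
Let $\sigma$ be mirrored, and identify $x_i$ with $p_i$. With either encoder,
$\Phi(\fml F,\sigma)$ has narrow derivations of $r_t\leftrightarrow\ell_t$ for all $t$. Each clause
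$C$ of $\fml F$ has a polynomial-size derivation of width $|C|+O(1)$.
\end{lemma}
\begin{proof}
If $s(\ell_t)$ is false, then $r_t$ is true. If $s(\ell_t)$ is true, then $s(\neg\ell_t)$ is false,
so $r_{t^*}$ is true, and $r_t$ is false by Lemma~\ref{lm:pw} or~\ref{lm:tot}. Thus
$r_t\leftrightarrow\neg s(\ell_t)$ for all $t$. Together with $r_{t^*}\leftrightarrow\neg r_t$, this
gives $n_i\leftrightarrow\neg p_i$ for every $i$, and so $r_t\leftrightarrow\ell_t$. To obtain $C$,
take its Horn version and resolve each literal $\neg n_i$ with $(p_i\vee n_i)$. \qed
\end{proof}

The identification of $x_i$ with $p_i$ is kept in all resolution derivations below.

\section{Pairwise Networks \& Frege Proofs}\label{sec:frege}

\subsection{A Polynomial Simulation of Frege}\label{ssec:lower}

A \emph{block of height $d$} is a set of lines $B=\{q4^d,\dots,(q+1)4^d-1\}$. Its \emph{gate} is the
variable
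\[
g(B)=y^{2d}_{q4^d+o_d},\qquad\text{where }o_0=0\text{ and }o_d=o_{d-1}+2\cdot4^{d-1}.
\]
The gate of a single line is its input. For $d\ge1$, let $B_0,\dots,B_3$ be the quarters of $B$.
After $2d-2$ layers, $g(B_i)$ is on line $q4^d+i4^{d-1}+o_{d-1}$. The layer $\Sp_{2d-2}$ compares the
lines for $i=0,1$ and the lines for $i=2,3$, and leaves the two disjunctions at $i=0$ and $i=2$. The
layer $\Sp_{2d-1}$ compares these, and leaves their conjunction at $i=2$, which is line $q4^d+o_d$.
By Lemma~\ref{lm:pw}, for a mirrored list there is a narrow derivation of
\begin{equation}\label{eq:gate}
g(B)\leftrightarrow\big(g(B_0)\vee g(B_1)\big)\wedge\big(g(B_2)\vee g(B_3)\big).
\end{equation}

\begin{example}
If the list begins with $x_1,x_2,\neg x_1,\neg x_2$, then the gate of the first block of height $1$
is provably equivalent to $x_1\oplus x_2$. If it begins with $x_1,x_1,x_2,x_2$, the same variable is
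provably equivalent to $x_1\wedge x_2$.
\end{example}

\begin{proposition}\label{prop:embed}
From a Frege refutation of $\fml F$ one can compute, in polynomial time, a mirrored list $\sigma$ and
a resolution refutation of $\Phi_\pw(\fml F,\sigma)$ of width $\wid(\fml F)+O(1)$.
\end{proposition}
\begin{proof}
Let the refutation have size $S$. Replace any variable other than $x_1,\dots,x_N$ by $x_1$, and
balance the refutation. Let $\fml A$ contain $x_1,\dots,x_N$ and all subformulas of its lines. For
$\varphi\in\fml A$, let $\varphi^+$ and $\varphi^-$ be the negation normal forms of $\varphi$ and
$\neg\varphi$, and let $\fml N$ be the set of all these normal forms. Regard literals as having depth
$0$. Then $\fml N$ is closed under subformulas, has polynomially many members, and its maximum depth
is $D=O(\log S)$.

\emph{The list.} For $\psi\in\fml N$ of depth at most $d$, define a word $T_d(\psi)$ of $4^d$ literals.
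If $\psi$ is a literal, $T_d(\psi)$ repeats it $4^d$ times. Otherwise,
\begin{align*}
T_d(\chi\vee\chi')&=T_{d-1}(\chi)\;T_{d-1}(\chi')\;T_{d-1}(\chi)\;T_{d-1}(\chi'),\\
T_d(\chi\wedge\chi')&=T_{d-1}(\chi)\;T_{d-1}(\chi)\;T_{d-1}(\chi')\;T_{d-1}(\chi').
\end{align*}
Concatenate the words $T_D(\psi)$ for $\psi\in\fml N$, and append copies of $x_1$ until the length is a
power of two. Call the result $\tau$, and let $\sigma$ be the mirrored list with first half $\tau$. Its
length is at most $4|\fml N|4^D$, which is polynomial in $S$.

\emph{A variable for each subformula.} Each word $T_d(\psi)$ that arises in this recursion occupies a
block of height $d$. Label that block with $\psi$. The quarters of a block labelled with a literal get
the same label. Let $z_\psi$ be the gate of the block of height $D$ labelled $\psi$. By induction on the
depth of $\psi$, we derive $g(B)\leftrightarrow z_\psi$ for every block $B$ labelled $\psi$, and also
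\begin{equation}\label{eq:defs}
z_\ell\leftrightarrow\ell,\qquad
z_{\chi\vee\chi'}\leftrightarrow z_\chi\vee z_{\chi'},\qquad
z_{\chi\wedge\chi'}\leftrightarrow z_\chi\wedge z_{\chi'}.
\end{equation}
If $\psi$ is a literal $\ell$, then Lemma~\ref{lm:inputs} and~\eqref{eq:gate} give
$g(B)\leftrightarrow\ell$, by induction on the height of $B$. If $\psi=\chi\circ\chi'$, then
\eqref{eq:gate} and the induction hypothesis for the quarters give
$g(B)\leftrightarrow z_\chi\circ z_{\chi'}$. In both cases this applies to every block labelled $\psi$,
including the one that defines $z_\psi$, and both claims follow.

By induction on $\varphi\in\fml A$, \eqref{eq:defs} and De Morgan's laws give
$z_{\varphi^-}\leftrightarrow\neg z_{\varphi^+}$. Write $[\varphi]$ for $z_{\varphi^+}$. We now have narrow
derivations of
\begin{equation}\label{eq:tseitin}
[x_i]\leftrightarrow x_i,\qquad[\neg\varphi]\leftrightarrow\neg[\varphi],\qquad
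[\varphi\circ\varphi']\leftrightarrow[\varphi]\circ[\varphi']\quad(\circ\in\{\wedge,\vee\})
\end{equation}
for all formulas in $\fml A$.

\emph{The refutation.} Derive the unit $([\varphi])$ for each line $\varphi$ of the Frege proof in turn.
The line is inferred by an instance of one of finitely many sound schemes. So $[\varphi]$ follows from the
units for the premises and from the $O(1)$ equivalences~\eqref{eq:tseitin} that correspond to the
connectives of the scheme. The last line gives $([\neg\widehat{\fml F}])$.

On the other hand, take a clause $C$ of $\fml F$, viewed as a subformula of $\widehat{\fml F}$. For each
$\ell\in C$, following the path from $\ell$ to the top of $C$ gives a narrow derivation of
$(\neg\ell\vee[C])$. Resolving these clauses with $C$, which Lemma~\ref{lm:inputs} provides, gives the unit
$([C])$. These units give $([\widehat{\fml F}])$ by~\eqref{eq:tseitin}, and the empty clause follows. \qed
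\end{proof}

\subsection{A Polynomial Simulation by Frege}

The pairwise network has depth $\Theta(\log^2m)$, so unfolding it gives only a quasi-polynomial bound on the
size of the formulas. The next lemma avoids this by replacing the values at the end of each merging round with
threshold formulas.

\begin{lemma}\label{lm:wires}
In time polynomial in $m$ one can assign a formula in $r_0,\dots,r_{m-1}$ to every variable of the pairwise
network, with each input assigned to itself, and construct Frege proofs of the following. The equivalences
$c\leftrightarrow a\vee b$ and $e\leftrightarrow a\wedge b$ hold at each comparator, and
$y_t\leftrightarrow\Th_{t+1}(r_0,\dots,r_{m-1})$ holds at each output.
\end{lemma}
\begin{proof}
We assign a formula to each line after each layer. A variable that stays on its line for several layers will
receive provably equivalent formulas, and we keep the first of them.

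For the $h$ splitting layers, unfold the network. The resulting formulas have $O(m)$ leaves. For
$0\le j\le h$ and $0\le q<2^j$, let $A_{j,q}$ be the sequence of formulas on the lines $q,q+2^j,q+2\cdot2^j,\dots$
after the first $j$ splitting layers. \emph{State $j$} puts the formula $\Th_{i+1}(A_{j,q})$ on line $q+i2^j$. State
$h$ is provably equivalent to the formulas after the last splitting layer, and state $0$ is what the outputs should
be.

Inside the round $\Me_j$, unfold the network starting from state $j+1$. The round has fewer than $h$ layers, so sizes
grow by a factor $O(m)$. At the end of the round, replace the unfolded formulas with state $j$. All formulas then have
polynomial size. It remains to prove in Frege that the replaced formulas are equivalent to their replacements.

The round acts separately on each residue class modulo $2^j$. Fix the class of $q$, and put $A=A_{j,q}$,
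$A'=A_{j+1,q}$ and $A''=A_{j+1,q+2^j}$. Then $A'_i=A_{2i}\vee A_{2i+1}$ and $A''_i=A_{2i}\wedge A_{2i+1}$. By induction
on prefixes, Frege proves $\#A=\#A'+\#A''$ and $\#A'\ge\#A''$.

Distinguish the $O(m^2)$ cases $\#A'=\beta$, $\#A''=\gamma$ with $\beta\ge\gamma$. In each case, all formulas of states
$j+1$ and $j$ on this class are provably constant, and Frege evaluates the unfolded formulas. The values agree with state
$j$, for the following reason. By the recursive structure, $\Me_j$ is the last round of a pairwise network on this class.
Feed that network $\gamma$ pairs $11$, then $\beta-\gamma$ pairs $10$, and then pairs $00$. Its two half-size subnetworks
sort, so its last round receives exactly the constants of state $j+1$. The whole network sorts, so the round outputs
$\beta+\gamma$ ones followed by zeros, and these are the constants of state $j$. \qed
\end{proof}

\begin{proposition}\label{prop:upper}
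Frege p-simulates \MSUpw.
\end{proposition}
\begin{proof}
In the refutation of call $k$, substitute $x_i$ for $p_i$, $\neg x_i$ for $n_i$, $\ell_t$ for $r_t$, and a false formula for
each dummy. For the other variables of the network substitute the formulas of Lemma~\ref{lm:wires}. Then $s(\ell)$ becomes
equivalent to $\neg\ell$. Let $c_k$ be the number of true literals $\ell_t$ with $t\in R_k$.

Assume $\widehat{\fml F}$, $c_k\le k$, and $\neg\ell_t$ for all $t\in K_k$. Under these assumptions every initial clause of the
refutation has a polynomial-size Frege proof. Following the resolution steps, Frege proves
\[
\widehat{\fml F}\;\to\;(c_k\ge k+1)\vee\bigvee_{t\in K_k}\ell_t .
\]
Since $R_{k+1}$ is the disjoint union of $R_k$ and $K_k$, this turns $\widehat{\fml F}\to c_k\ge k$ into
$\widehat{\fml F}\to c_{k+1}\ge k+1$. Starting from $c_0\ge0$, we reach $\widehat{\fml F}\to c_{W+1}\ge W+1$. But $\sigma$ consists of
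$W$ complementary pairs, so Frege proves $c_{W+1}\le\#\sigma=W$. Hence it proves $\neg\widehat{\fml F}$. \qed
\end{proof}

Lemma~\ref{lm:calls} and Propositions~\ref{prop:embed} and~\ref{prop:upper} combine into the main result.

\begin{theorem}\label{thm:frege}
On the multiple dual-rail encoding, \MSUpw\ is p-equivalent to Frege.
\end{theorem}

By Lemma~\ref{lm:wires}, the theorem remains true if comparators are encoded with full equivalences.

Known facts about Frege now transfer to \MSUpw. It p-simulates cutting planes~\cite{Goe90} and unweighted dual-rail MaxSAT
resolution~\cite{BBIMM21,Bus87}. It has polynomial-size refutations of the parity principle, which is exponentially hard for the
latter system. It also has polynomial-size refutations of the Urquhart formulas~\cite{Urq87}, on which core-guided solvers did
poorly in the experiments of~\cite{IMM17}.

\section{Totalizers \& Linear Inequalities}\label{sec:rcp}

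In a totalizer, the order of the inputs selects linear forms instead of formulas.

Fix a mirrored list. A \emph{counter} is a variable $x_i$, or the value $\#v$ of a node other than the root. Say that a relation
among $O(1)$ counters is \emph{derived} if, for every tuple of values that violates it, the clause forbidding this tuple has been
derived. There are polynomially many such clauses, each of constant width. By Lemma~\ref{lm:tot}(1), the value of $\#v$ determines
every $v_i$, and different values exclude each other. So, by Lemma~\ref{lm:tot}(2), the relation $\#v=\#u+\#w$ has a narrow
derivation at every inner node other than the root.

Suppose that a relation follows from derived relations, and that $O(1)$ counters are involved in total. Then it has a narrow
derivation: split on all these counters, and note that every tuple violating the conclusion violates a premise. The same holds for
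a clause in the variables $v_i$ of $O(1)$ nodes.

\begin{proposition}\label{prop:totlower}
From an \RCP\ refutation of $\fml F$ one can compute, in polynomial time, a mirrored list $\sigma$ and a resolution refutation of
$\Phi_\tot(\fml F,\sigma)$.
\end{proposition}
\begin{proof}
Let $\fml L$ be the set of linear forms $f=\sum_if_ix_i$ in the refutation. Let $Q$ be the least power of two that bounds all $|f_i|$,
and let $N'$ be the least power of two with $N'\ge N$. For $N<i\le N'$, put $f_i=0$ and read $x_i$ as $x_1$.

The \emph{slot} $(f,i)$ is the word of $Q+f_i$ copies of $x_i$ followed by $Q-f_i$ copies of $\neg x_i$. It has length $2Q$, and it
contains $Q-f_i+2f_ix_i$ true literals. For each $f\in\fml L$ in turn, write down the slots $(f,1),\dots,(f,N')$. Append copies of $x_1$
until the length is a power of two, and let $\sigma$ be the mirrored list with this first half. Its length is polynomial, because
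coefficients are written in unary.

For each dyadic interval $I\subseteq\{1,\dots,N'\}$, the slots $(f,i)$ with $i\in I$ are the leaves of a node $v(f,I)$. Define
\[
\val(f,I)=\tfrac12\Big(\#v(f,I)-\sum_{i\in I}(Q-f_i)\Big).
\]
For the full interval, write $v(f)$ and $\val(f)$. Inside a slot, Lemma~\ref{lm:inputs} and additivity express the counter of each node as
a function of $x_i$. At the top of the slot this gives $\val(f,\{i\})=f_ix_i$. If $I$ has halves $I_0$ and $I_1$, additivity gives
$\val(f,I)=\val(f,I_0)+\val(f,I_1)$. By induction on $I$, with at most nine counters in each step, we obtain narrow derivations of the
following relations.
\begin{enumerate}
\item[(a)] $\val(f)$ is an integer.
\item[(b)] $\val(f)=f$, if $f$ is $x_i$, $-x_i$ or $0$.
\item[(c)] $\val(f+g)=\val(f)+\val(g)$, and $\val(cf)=c\,\val(f)$ for integers $c$, whenever the forms involved belong to $\fml L$.
\end{enumerate}

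Translate the inequality $f\ge b$ into $v(f)_\theta$, where $\theta=2b+\sum_{i\le N'}(Q-f_i)$. This is a variable or a truth constant, and it
says $\val(f)\ge b$. A line is translated into a clause, from which false constants are dropped. Lines that contain a true constant need no
derivation.

The translations of the clauses of $\fml F$ follow from Lemma~\ref{lm:inputs} and (b). The translations of the axioms follow from (a), (b) and
(c). For an inference, consider the clause saying that the principal inequalities of the premises imply that of the conclusion, or imply false
in the case of the deletion rule. This clause has at most three literals, and it follows from (a), (b) and (c). Integrality is what justifies the
division rule. Resolving this clause with the translated premises, and weakening, gives the translated conclusion. The empty line is translated
into the empty clause. \qed
\end{proof}

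\begin{proposition}\label{prop:totupper}
\RCP\ p-simulates \MSUtot.
\end{proposition}
\begin{proof}
Read a literal as the affine form $x_i$ or $1-x_i$. In call $k$, let $c_v$ be the sum of the $\ell_t$ over the non-dummy leaves $r_t$ of the node
$v$. Put $c_k=\sum_{t\in R_k}\ell_t$ and $d_k=\sum_{t\in K_k}\ell_t$. The nonnegativity of any such sum follows from the axioms. So does $0\ge b$ for
$b\le0$, by a split and a deletion.

Translate $v_i$ into $c_v\ge i$, including at the leaves, and $s(\ell)$ into $\ell\le0$. Translate negative literals into the complementary
inequalities. A resolution step then becomes an addition that produces $0\ge1$, followed by a deletion. The Horn versions of the clauses of $\fml F$
become the clauses of $\fml F$. The clauses $(\neg p_i\vee\neg n_i)$ and $(s(\ell_t)\vee r_t)$ become splits, and the unit clause of a dummy becomes
$0\ge0$. A totalizer clause becomes
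\[
\{c_u\le\alpha-1,\quad c_w\le\beta-1,\quad c_u+c_w\ge\alpha+\beta\},
\]
which follows from two splits by addition. If $\alpha=0$ or $\beta=0$, nonnegativity replaces the corresponding split.

The remaining initial clauses are derived with the side disjunction $\Delta=\{c_k\ge k+1,\ d_k\ge1\}$. The unit $(\neg\rho_i)$, for $i>k$, becomes
$c_k\le i-1$. It is obtained from the split $\{c_k\le k,\ c_k\ge k+1\}$. The soft clause at $t\in K_k$ becomes $\ell_t\le0$. It is obtained from the
split $\{\ell_t\le0,\ \ell_t\ge1\}$ by adding $d_k-\ell_t\ge0$ to the second inequality. So the refutation of call $k$ becomes a derivation of $\Delta$.

Given $c_k\ge k$ and $d_k\ge0$, two additions turn $\Delta$ into $c_{k+1}\ge k+1$. By induction we reach $c_{W+1}\ge W+1$. Add the nonnegativity of the
literals outside $R_{W+1}$. The sum of all literals of $\sigma$ is the constant $W$, so the result is $0\ge1$. All numbers used are $O(L)$. \qed
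\end{proof}

With Lemma~\ref{lm:calls}, these two propositions give the second equivalence.

\begin{theorem}\label{thm:rcp}
On the multiple dual-rail encoding, \MSUtot\ is p-equivalent to \RCP.
\end{theorem}

\section{Consequences for SAT Solvers}\label{sec:solvers}

\paragraph{The original encoding.}
Repeated soft clauses can be traded for copies of variables. For $M\ge N$, let $\fml F^{[M]}$ be $\fml F$ together with the clauses of
$x_j\leftrightarrow x_i$ for $N<j\le M$, where $i\le N$ and $i\equiv j\pmod N$.

\begin{corollary}\label{cor:pad}
There is a constant $c$ with the following property. If $\fml F$ has a Frege refutation of size at most $S$, where $S\ge|\fml F|$, and $M\ge S^c$ is a power
of two, then $\fml F^{[M]}$ has an \MSUpw\ refutation of size $M^{O(1)}$ on the original dual-rail encoding. Conversely, any \MSUpw\ refutation of
$\fml F^{[M]}$ yields a Frege refutation of $\fml F$ in polynomial time. The same holds for \MSUtot\ and \RCP.
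\end{corollary}
\begin{proof}
Let $\tau$ be the first half of the list from Proposition~\ref{prop:embed} or~\ref{prop:totlower}. Choose $c$ so that $M\ge N|\tau|$. Replace the occurrences
of each variable in $\tau$ by distinct copies of it, and append all unused variables. The resulting word has length $M$, and its mirrored list contains every
literal exactly once. Lemma~\ref{lm:inputs} and the copy clauses show that each of the first $|\tau|$ inputs is equivalent to the corresponding literal of
$\tau$. The rest of the simulation is unchanged. For the converse, apply Proposition~\ref{prop:upper} or~\ref{prop:totupper}, and substitute each variable for
its copies. \qed
\end{proof}

\paragraph{Finding the refutation.}
Atserias, Fichte and Thurley~\cite{AFT11} consider CDCL with an asserting learning scheme, totally random decisions, a restart after every conflict, and no
clause deletion. They prove that, for each fixed width, this algorithm refutes every formula that has a resolution refutation of that width in polynomial time,
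with probability at least $1/2$. Repeating it gives expected polynomial time. Call this \emph{randomized CDCL}.

\begin{corollary}\label{cor:cdcl}
Let $\fml F$ have bounded width and a Frege refutation of size $S$. There is a list of $S^{O(1)}$ soft clauses, computable from the refutation in polynomial time, on
which MSU3 refutes $\fml F$ in expected time $S^{O(1)}$ when run in place with the pairwise network and randomized CDCL.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:embed} and Lemma~\ref{lm:calls}(2), each of the $W+1$ calls has a refutation of constant width, whatever happened in the earlier calls. The
soft clauses used in the refutation found by the solver form the next core. \qed
\end{proof}

\paragraph{Choosing the order.}
The same soft clauses can also be ordered so that the constraint is useless.

\begin{proposition}\label{prop:bad}
If $\ell_{2t+1}=\neg\ell_{2t}$ for all $t$, then a resolution refutation of $\Phi_\pw(\fml F,\sigma)$ or $\Phi_\tot(\fml F,\sigma)$ yields a resolution refutation of
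$\fml F$ with no more clauses.
\end{proposition}
\begin{proof}
Substitute $x_i$ for $p_i$, $\neg x_i$ for $n_i$, and $\ell_t$ for $r_t$. Each pair of inputs contains exactly one true literal, so the intended value of every other
variable is a constant. Substitute these constants. Every initial clause becomes true, a tautology, or a clause of $\fml F$. \qed
\end{proof}

This order arises if a solver first extracts the cores given by the clauses $(\neg p_i\vee\neg n_i)$ and appends them to the constraint as they are found. This is
consistent with the observation in~\cite{IMM17} that these clauses harm core-guided solvers. Lemma~\ref{lm:calls}(1) uses the very same cores, so the harm can come from
the order alone. For the Urquhart formulas~\cite{Urq87}, one order of a polynomially long list makes $\Phi_\pw$ refutable in constant width, while another requires size
exponential in $N$.

A good order is nevertheless hard to find.

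\begin{corollary}\label{cor:hard}
Fix a constant $c$. Suppose that a polynomial-time algorithm, given a 3-CNF formula $\fml F$ and $S$ in unary, outputs a list $\sigma$ such that
$\Phi_\pw(\fml F,\sigma)$ has a refutation of width $c$ whenever $\fml F$ has a Frege refutation of size at most $S$. Then Blum integers can be factored by polynomial-size
circuits.
\end{corollary}
\begin{proof}
Refutations of width $c$ can be found in polynomial time by saturation. Lemma~\ref{lm:calls} and Proposition~\ref{prop:upper} turn them into Frege refutations. Trying
$S=1,2,4,\dots$ thus finds a Frege refutation in time polynomial in the size of the shortest one. Tseitin's translation extends this from 3-CNF formulas to arbitrary
formulas, so Frege is automatable. Bonet, Pitassi and Raz~\cite{BPR00} proved that this implies the stated conclusion. \qed
\end{proof}

\section{Conclusions \& Research Directions}\label{sec:conc}

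The dual-rail encoding was proposed as a way to get past resolution while still relying on CDCL solvers. This paper determines how far it gets with MSU3, when soft clauses
may be repeated and reordered. With the pairwise network it reaches exactly Frege, and with totalizers it reaches exactly \RCP. One unweighted cardinality constraint is
enough, and the cores can be trivial. The strength comes from the order of the inputs and from the tightness of the dual-rail bound.

The results have two limits. They say nothing about the original encoding of a formula that has not been padded, and it would be useful to know how many copies of the soft
clauses natural families need. Also, the simulation of Frege uses the units $(\neg y_t)$ for all $t\ge k$. It does not cover implementations that combine one-directional
comparators with the single unit $(\neg y_k)$.

On the practical side, Corollary~\ref{cor:hard} rules out a general method for ordering the inputs, unless factoring is easy. It does not rule out heuristics. The constructions
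show how to make a cardinality constraint define any chosen shallow formula or small linear form. A solver could use this to introduce definitions suggested by its learned
clauses, with no change to its CDCL engine.

\end{document}
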